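# Debiased inference over many candidate models: unions of $2\log M$ models suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a working model from the data can make a debiased estimator far more precise, but the resulting inference is usually justified only pointwise. Uniform validity over $M$ candidate models is commonly restored either by adjusting for all of them at once or by paying a factor of order $\log M$ in mean squared error. We show that it is enough to pay the efficiency bound of the hardest union of about $\log M$ candidates. For a general parameter, we combine debiased estimators for unions of $k$ models into a single estimator. When $k/\log M\to\infty$, and under boundedness and nuisance-rate conditions, it is asymptotically normal uniformly over all $M$ models, with variance no larger than that of the hardest correctly specified $k$-fold union. No model has to be selected correctly, even approximately. For linear functionals in Gaussian regression, we find the exact constant. For every design and any $M$ linear models, of any dimension, the minimax risk is at most $\{1+o(1)\}\max(1,2\log M/k)$ times the largest efficiency bound of a $k$-fold union, and this factor cannot be improved. We also obtain versions for targets of arbitrary dimension and for unions of convex classes.

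## 1. Introduction

Many questions in causal inference and related fields reduce to estimating a smooth summary of an unknown distribution, such as an average treatment effect (ATE). Debiased estimators answer them with Wald intervals whose width is set by the efficiency bound of a model fixed in advance (Bickel et al., 1993; Chernozhukov et al., 2018). When that model is nonparametric, the bound can be enormous. For the ATE, small imbalances in many covariates are enough to destroy overlap (D'Amour et al., 2021).

An analyst may believe that some simple model is correct without knowing which one. Collaborative and outcome-adaptive estimators exploit this belief by learning the model (van der Laan and Gruber, 2010; Benkeser et al., 2020). The adaptive debiased machine learning (ADML) framework of van der Laan et al. (2023) explains when they attain the variance of an oracle. Its central object is the *union* of the learned model and the oracle model. The selection bias is a product of two approximation errors, one of which measures how much the influence function changes on passing to this union. When the product is not negligible, coverage can fail (Leeb and Pötscher, 2005; Moosavi et al., 2023). The authors of ADML name uniform guarantees as a further goal.

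There are two standard routes to uniform validity over $M$ candidates. The first works in a convex or linear model containing all of them (Donoho, 1994; Han and Wang, 2013), which can forfeit the whole benefit of simplicity. The second compares the candidates in pairs and controls all comparisons simultaneously (Cai and Low, 2004; Juditsky and Nemirovski, 2020). This multiplies the risk of a two-model union by $\log M$ and gives no normal limit. We ask how much model uncertainty has to cost.

### 1.1 Contributions of this work

Let $R_k$ be the largest efficiency bound of a union of $k$ candidates. The two routes above give risks of order $R_M$ and $R_2\log M$. We show that they are the endpoints of a family of bounds $R_k\max(1,2\log M/k)$, whose factor drops to one at $k=2\log M$. Our main contributions are as follows.

1. We show that estimators for $k$-fold unions can always be averaged so that the influence function barely depends on which pair of models is assumed (Lemma 1). A counterpart of the closeness that ADML assumes can thus be enforced by construction.
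2. For general parameters and models, we obtain uniformly valid Wald inference at the variance of a $k$-fold union when $k\gg\log M$ (Theorem 1).
3. For linear functionals in Gaussian regression, we prove that a union of $M$ convex classes is at most five times as hard as the hardest convex hull of $O(\log M)$ of them (Theorem 2).
4. For linear models, we prove that the minimax risk is at most $\{1+o(1)\}R_{\lceil2\log M\rceil}$ and that the constant $2$ is optimal (Theorems 3 and 4). Up to a factor of two, this bound holds for linear targets of every dimension.

Related work concerns functionals on nonconvex parameter spaces, balancing weights, and the stability of bagging. Appendix A discusses it and credits the ideas used in the proofs.

Section 2 defines the estimator and two running examples, and Section 3 gives the averaging lemma. Section 4 develops the large-sample theory, and Section 5 the minimax theory. Proofs are in Appendices B–D.

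## 2. Inference over a library of models

### 2.1 Preliminaries

Throughout, $M\ge2$, and $\mathcal S_k$ is the collection of nonempty subsets of $\{1,\dots,M\}$ with at most $k$ elements. Thus $|\mathcal S_k|\le M^k$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

We observe independent draws from $P_0$ and wish to estimate $\psi_0=\Psi(P_0)\in\mathbb R$. We have a library of models $\mathcal M_1,\dots,\mathcal M_M$, and $P_0\in\mathcal M_{j_0}$ for an unknown $j_0$. For $S\in\mathcal S_k$, a *union model* $\mathcal M_S$ is a smooth model containing $\mathcal M_j$ for each $j\in S$. If the candidates are linear spaces of regression functions, we use the sum of these spaces.

The one-step estimator for $\mathcal M_S$ is a sample mean $P_nf_S$, where
$$f_S=\Psi(\widehat P_S)+D_{S,\widehat P_S}.$$
Here $\widehat P_S$ is an initial estimate and $D_{S,P}$ is a gradient of $\Psi$ in $\mathcal M_S$. We fit the functions $f_S$ on a separate training sample and condition on that sample. The library may be learned from it too.

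### 2.2 General framework and overview of results

Fix $k\ge3$ and put $m=\lfloor(k-1)/2\rfloor$. Let $P_n$ be the empirical distribution of $n$ observations. Let $\operatorname{var}'$ denote the empirical variance in an independent sample of size $n'\le n$, which may be a vanishing fraction of the data. The estimator has two steps.

**Step 1.** Choose $f\in\operatorname{conv}\{f_S:S\in\mathcal S_k\}$ and, for each $J\in\mathcal S_2$, a function $\bar f_J\in\operatorname{conv}\{f_S:S\in\mathcal S_k,\ S\supseteq J\}$. Choose them to minimize
$$\widehat\sigma^2+m\widehat\delta^{\,2},\qquad\text{where}\quad\widehat\sigma^2=\operatorname{var}'(f),\quad\widehat\delta^{\,2}=\max_{J\in\mathcal S_2}\operatorname{var}'(\bar f_J-f).\tag{1}$$
This is a convex program in the mixing weights. We take its solution of least norm.

**Step 2.** Return
$$\widehat\psi_n=\min_{j\le M}\ \max_{l\le M}\ P_n\bar f_{\{j,l\}}.\tag{2}$$

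The estimator $P_n\bar f_{\{j,l\}}$ is valid if either model $j$ or model $l$ is correct. Row $j_0$ of the table in (2) therefore consists of valid estimators, and $\widehat\psi_n$ always lies within the range of that row.

Let $V$ bound the variances of the correctly specified $f_S$. We show that the value of (1) is essentially at most $V$. The entries of row $j_0$ then share the leading term $(P_n-P_0)f$ and deviate from it by order $\{V\log M/(kn)\}^{1/2}$. For $k\gg\log M$ this is negligible, so it does not matter which entry is returned.

### 2.3 Specialization to linear functionals of the outcome regression

**Example 1 (ATE with an unknown sparse outcome regression).** Let $O=(W,A,Y)$, with binary $A$ and $|Y|\le1$. Write $\mu_0(a,w)=E_0(Y\mid A=a,W=w)$, $\tau_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$, and $\psi_0=E_0\tau_0(W)$.

Let $x(a,w)\in[-1,1]^p$ be a feature vector whose first two entries are $1$ and $a$. Each candidate model states that $\mu_0$ is linear in a particular set of $s$ features that includes these two, where $3\le s<p$. Hence $\log M\le s\log p$. We place no model on the propensity score.

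Let $x_S$ collect the features used by the models in $S$, and put $z_S(w)=x_S(1,w)-x_S(0,w)$. Take
$$f_S=z_S^\top\widehat\beta_S+\widehat\rho_S^\top x_S\,(Y-x_S^\top\widehat\beta_S).$$
Here $\widehat\beta_S=\widehat\Sigma_S^{-1}\widehat E(x_SY)$, $\widehat\rho_S=\widehat\Sigma_S^{-1}\widehat E(z_S)$, and $\widehat\Sigma_S=\widehat E(x_Sx_S^\top)$ use training-sample averages. We set $f_S=0$ if $\widehat\Sigma_S$ is singular. For $S\ni j_0$, the corresponding influence function is
$$D_S=\tau_0-\psi_0+\alpha_S(Y-\mu_0),$$
where $\alpha_S$ is the Riesz representer of the ATE in the span of $x_S$.

**Example 2 (One active coordinate).** Observe $Y\sim N(\theta,I_M)$. Model $j$ states that all coordinates of $\theta$ other than the $j$th vanish. The target is $\psi=\sum_j\gamma_j\theta_j$, with known $\gamma_j$. The efficiency bound of the union model $S$ is $\sum_{j\in S}\gamma_j^2$.

## 3. Controlling the model approximation error

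The following lemma drives all of our upper bounds. The vectors $a_S$ stand for influence functions or regression weights, and the numbers $c_S$ for squared biases.

**Lemma 1 (Stabilization).** *Let $b,m,k$ be positive integers with $mb\le k$. For each $S\in\mathcal S_k$, let $a_S$ be a vector in a real semi-inner product space and let $c_S\ge0$. Put*
$$\varrho=\max_{S\in\mathcal S_{mb}}\ \min_{S'\in\mathcal S_k:\,S'\supseteq S}\big(\|a_{S'}\|^2+c_{S'}\big).$$
*There exist $a\in\operatorname{conv}\{a_S\}$ and, for each $J\in\mathcal S_b$, a probability distribution $\lambda_J$ on $\{S\in\mathcal S_k:S\supseteq J\}$ with the following property. The averages $\bar a_J=\sum_S\lambda_J(S)a_S$ and $\bar c_J=\sum_S\lambda_J(S)c_S$ satisfy*
$$\|a\|^2+m\|\bar a_J-a\|^2+\bar c_J\le\varrho\qquad\text{for every }J\in\mathcal S_b.\tag{3}$$

The idea is to form the union of $m$ randomly drawn blocks of models. A single block can explain at most a fraction $1/m$ of the variability of the resulting vector. The minimax theorem turns this statement about an average block into one about every block.

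The second lemma replaces model selection.

**Lemma 2 (Min–max aggregation).** *If $(t_{jl})$ is a symmetric real $M\times M$ matrix, then for every $j_0$,*
$$\min_lt_{j_0l}\le\min_j\max_lt_{jl}\le\max_lt_{j_0l}.$$

## 4. Large-sample theory: general case

### 4.1 Asymptotic linearity and uniform validity

Our result uses the following conditions. Every quantity, including $P_0$, $j_0$, and the library, may change with $n$.

- **(A1)** *Correct union models give small bias:* $|P_0f_S-\psi_0|\le r$ for all $S\in\mathcal S_k$ containing $j_0$.
- **(A2)** *Variance of correct union models:* $\operatorname{var}_0(f_S)\le V$ for all $S\in\mathcal S_k$ containing $j_0$.
- **(A3)** *Boundedness:* $|f_S|\le K$ for all $S\in\mathcal S_k$.
- **(A4)** *Nondegeneracy:* for a fixed $c>0$, $\operatorname{var}_0(g)\ge c$ for all $g\in\operatorname{conv}\{f_S:S\ni j_0\}$.
- **(A5)** *Rates:* $n^{1/2}r\to0$, $\;V\log M/k\to0$, and $K^4k(\log M)^3/n'\to0$.

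Condition A1 is the usual bound on the remainder of a one-step estimator in a correctly specified model. Nothing beyond boundedness is required of the misspecified estimators. There is no condition on signal strength or on the recovery of an oracle model, and influence functions of different models need not be close.

**Theorem 1 (Uniformly valid inference at the variance of a $k$-fold union).**

*(i) Assume A1–A3. For $\gamma\in(0,1)$, put*
$$u=\log(2M/\gamma),\qquad\kappa=3K^2\big[\{4k\log M+2\log(4/\gamma)\}/n'\big]^{1/2}.$$
*With probability at least $1-2\gamma$, we have $\widehat\sigma^2+m\widehat\delta^{\,2}\le V+\kappa$, $\;|\widehat\sigma^2-\operatorname{var}_0(f)|\le\kappa$, and*
$$\big|\widehat\psi_n-\psi_0-(P_n-P_0)f\big|\le r+\Big\{\frac{2u(\widehat\delta^{\,2}+4\kappa)}n\Big\}^{1/2}+\frac{3Ku}n.$$

*(ii) Under A1–A5, $\widehat\psi_n=\psi_0+(P_n-P_0)f+o_p(n^{-1/2})$, and*
$$\sqrt n\,(\widehat\psi_n-\psi_0)/\widehat\sigma\rightsquigarrow N(0,1),\qquad\widehat\sigma^2\le V+o_p(1).$$

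Part (ii) holds along every sequence of distributions satisfying the conditions. The Wald interval is therefore uniformly valid on any class over which they hold uniformly. Such classes can include distributions at which the candidate models cannot be told apart. When $V$ is bounded, the required order of the unions is $k/\log M\to\infty$. Theorem 4 shows that this order is necessary already in the Gaussian model.

### 4.2 Specialization to linear functionals of the outcome regression

In Example 1, let $V_k=\max\{\operatorname{var}_0(D_S):S\in\mathcal S_k,\ S\ni j_0\}$. Consider the following conditions, with fixed $c,C>0$.

- **(B1)** *Nondegenerate design and noise:* the principal submatrices of $E_0(xx^\top)$ of order at most $ks$ have eigenvalues at least $c$, and $\operatorname{var}_0(Y\mid A,W)\ge c$.
- **(B2)** *Growth:* $s$, $k$, and $\log p$ are at most $(\log n)^C$, and $V_k\,s\log p/k\to0$.

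**Corollary 1 (ATE without full overlap).** *In Example 1, use $\lceil n^{3/4}\rceil$ observations for training and as many for Step 1. Under B1 and B2, the conclusions of Theorem 1(ii) hold with $V=V_k$.*

**Example 1 (continued).** Suppose that each feature involves at most one covariate. Let $\pi_S$ be the propensity score given only the covariates that enter $x_S$. Projection gives $E_0\alpha_S^2\le E_0[1/\{\pi_S(1-\pi_S)\}]$. Overlap is thus needed only for $ks$ covariates at a time.

For a concrete case, let $A$ be a fair coin. Given $A$, let $W_1,\dots,W_{p'}\in\{-1,1\}$ be independent with mean $A\zeta$. Use the features $1,a,w_i,aw_i$. The propensity score $\pi$ given any $q$ covariates satisfies
$$E_0\frac1{\pi(1-\pi)}=3+\tfrac12(1+\zeta^2)^q+\tfrac12(1-\zeta^2)^{-q}.$$

Let $ks\zeta^2\to0$ and $p'\zeta^2\to\infty$. The eigenvalue condition in B1 holds, and the nonparametric efficiency bound diverges. Each $\alpha_S$ has projection $2(2A-1)$ onto the span of $1$ and $A$, and this projection has squared norm $4$. The display therefore shows that $\alpha_S\to2(2A-1)$ in $L^2$, uniformly in $S$.

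Hence $V_k=V_1+o(1)$. Under B1 and B2, the interval is asymptotically no wider than the oracle's. It is uniformly valid over sparse outcome regressions, however small their coefficients.

## 5. Minimax theory for linear targets

### 5.1 A finite-sample bound for arbitrary models

We now condition on the design and observe $Y=\theta+\xi$, with $\xi\sim N(0,I_n)$. A regression function is represented by a pair $g=(\theta,\psi)\in\mathbb R^n\times\mathbb R^d$. Here $\theta$ lists its values at the design points, in units of the noise level, and $\psi$ is the target. For example, $\psi$ may be the sample ATE, a vector of conditional treatment effects, or $\theta$ itself.

The models are nonempty sets $F_1,\dots,F_M\subseteq\mathbb R^n\times\mathbb R^d$. Write $F_S=\bigcup_{j\in S}F_j$. For a set $F$, define the minimax risk
$$R^*(F)=\inf_T\sup_{(\theta,\psi)\in F}E_\theta\|T(Y)-\psi\|^2,$$
and let $R^*=R^*(F_1\cup\dots\cup F_M)$. The best risk of an affine estimator $\ell+LY$ over $F_S$ is
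$$R(S)=\min_{\ell,L}\Big\{\|L\|^2+\sup_{(\theta,\psi)\in F_S}\|\ell+L\theta-\psi\|^2\Big\}.$$
Put $R_k=\max_{S\in\mathcal S_k}R(S)$. We assume that $R_k<\infty$, but $R_M$ may be infinite.

If the models are linear subspaces $H_j$, then $R(S)$ is the total variance of least squares in the union model $H_S=\sum_{j\in S}H_j$. It is thus the efficiency bound of that model.

For $d=1$, $k\ge2$, and $m=\lfloor k/2\rfloor$, the analogue of Step 1 is to minimize
$$\|a\|^2+\max_{J\in\mathcal S_2}\Big\{m\|\bar a_J-a\|^2+\sup_{(\theta,\psi)\in F_J}(\ell_J+\bar a_J^\top\theta-\psi)^2\Big\}\tag{4}$$
over $a,\bar a_J\in\mathbb R^n$ and $\ell_J\in\mathbb R$. This convex program involves only pairs of models and does not use the outcomes. We then set $T_J=\ell_J+\bar a_J^\top Y$ and $T=\min_j\max_lT_{\{j,l\}}$.

**Theorem 2 (Reduction to logarithmically many models).** *Let $d=1$. At every point of $F_1\cup\dots\cup F_M$,*
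$$E(T-\psi)^2\le2R_k\Big\{1+\frac{\log(2eM)}{\lfloor k/2\rfloor}\Big\}.$$
*In particular, if the $F_j$ are compact and convex, then*
$$R^*\le5\max_{|S|\le2\lceil\log(2eM)\rceil}R^*(\operatorname{conv}F_S).$$

The constants do not depend on the design, the functional, or the size of the classes. The classes may encode smoothness, monotonicity, or bounded effect heterogeneity, and their rates may be slower than root-$n$.

### 5.2 The exact constant for linear models

**Theorem 3 (Unions of $2\log M$ models suffice).** *For every $\epsilon>0$ there is a number $k_0$, depending only on $\epsilon$, such that the following hold for all $n,d,M$ and all linear subspaces $H_1,\dots,H_M$.*

*(i) If $k\ge k_0d$, then*
$$R^*\le(1+\epsilon)\max\Big(1,\frac{2\log M}k\Big)R_k.$$

*(ii) If $k\ge k_0$, then, whatever the value of $d$,*
$$R^*\le(1+\epsilon)\Big(1+\frac{2\log M}k\Big)R_k.$$

For a target of fixed dimension, part (i) gives
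$$R^*\le\{1+o(1)\}\,R_{\lceil2\log M\rceil}\qquad\text{as }M\to\infty.$$
Imagine an analyst who is handed a list of $2\log M$ models containing the truth, and who fits their union by least squares. An analyst with no list can do as well, asymptotically, as this one does on the hardest list.

Part (ii) also covers prediction. If $\psi=\theta$ and the models are lines, then $R_k\le k$ and $R^*\le\{2+o(1)\}\log M$. This is the familiar constant from variable selection (Donoho and Johnstone, 1994; Foster and George, 1994). Theorem 3 shows what form it takes for every other linear target.

The proof uses Lemma 1 to split the target into a linear function of $\theta$ and a residual that is small on every small union. We then reveal the data gradually, under an arbitrary prior. As long as the residual remains uncertain, the data must be supplying information about which model is correct. There are only $\log M$ nats of such information to supply.

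**Theorem 4 (Sharpness).** *In Example 2 with all $\gamma_j=1$, we have $R_k=\min(k,M)$, and the following hold as $M\to\infty$.*

*(i) $R^*\ge\{2-o(1)\}\log M$.*

*(ii) If $(T-\psi)/\sqrt{v_M}\rightsquigarrow N(0,1)$ uniformly over the $M$ models, for some estimators $T$ and constants $v_M$, then $v_M/\log M\to\infty$.*

*Consequently, the supremum of $R^*/R_k$ over all problems with $d=1$, $M$ linear models, and $0<R_k<\infty$ is*
$$\{1+o(1)\}\max(1,2\log M/k)$$
*as $k\to\infty$, uniformly in $M$.*

Thus $2\log M$ cannot be replaced by $(2-\epsilon)\log M$. A uniform normal approximation with variance $O(R_k)$ requires, in general, that $k/\log M\to\infty$.

**Example 2 (continued).** Let $M\ge3$, $\gamma_1=1$, and $\gamma_j^2=1/\log M$ for $j\ge2$. Adjusting for every model gives risk of order $M/\log M$, and the pairwise bound is of order $\log M$. In contrast, $R_{\lceil2\log M\rceil}\le3$.

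## 6. Conclusion and practical considerations

Uniformly valid inference over $M$ candidate models requires no more than the efficiency bound of a union of logarithmically many of them. When that bound is close to the oracle's, the gain sought by ADML is available with uniform coverage, even if the nonparametric bound diverges. In fixed-design regression, the value of (4) certifies a level of precision before any outcome is seen.

The results have several limits. The library must contain a model that is correct in the sense of A1. Step 1 can involve $M^k$ nuisance fits, program (4) has order $M^2$ blocks, and Theorem 3 is an existence result. Efficient algorithms for structured libraries remain to be developed.

The factor in Theorem 3(i) is optimal over all libraries, but a particular library can be easier. We also do not know whether that factor remains valid when $d$ is comparable to $k$ or larger. Part (ii) is within a factor of two of it.

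## Appendix A. Expanded related work

*Functionals on nonconvex sets.* Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over finite unions of convex sets, losing a factor of order $\log M$ relative to pairwise comparisons. For linear models, their bounds correspond to $k=2$ in Theorem 2. The min–max rule of Lemma 2 is a symmetric version of Juditsky and Nemirovski's estimator. Our addition is to choose all pairwise estimators jointly, around a common linear term.

Collier et al. (2017) and Xie and Huang (2025) find sharp rates for sparse normal means. Xie and Huang's results include, up to a constant, the bound of Theorem 2 in Example 2. Those analyses use orthogonal coordinate models. Theorem 4 uses the classical single-spike prior from that literature.

*Balancing and overlap.* Athey et al. (2018) and Hirshberg and Wager (2021) choose weights that trade variance against imbalance, and (4) is in that tradition. Their guarantees of good balance come from conditions such as full overlap or a square-integrable Riesz representer. Lemma 1 derives balance from small unions alone. D'Amour et al. (2021) note that outcome models can weaken overlap requirements, and Clivio et al. (2026) study representations chosen to improve overlap.

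*Proof techniques.* Lemma 1 combines the projection of Hoeffding (1948) with the minimax theorem. It is related to the stability of bagging (Soloff et al., 2024), with models resampled in place of observations, and to the minimax proof of the dense model theorem (Reingold et al., 2008). Lemma 3 below uses Maurey's sampling method (Pisier, 1981). Proposition 1 uses the information identities of Duncan (1970) and Guo et al. (2005), in the manner of stochastic localization (Eldan, 2020).

## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** Write $a=\sum_S\lambda_\varnothing(S)a_S$. The left side of (3) is continuous and convex in the weights $(\lambda_\varnothing,(\lambda_J)_J)$, which range over a compact convex set. By the minimax theorem, it suffices to prove the following: for each distribution $\pi$ on $\mathcal S_b$, some weights make the $\pi$-average of the left side at most $\varrho$.

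For $S\in\mathcal S_{mb}$, fix a superset $S^+\in\mathcal S_k$ with $\|a_{S^+}\|^2+c_{S^+}\le\varrho$. Draw $J_1,\dots,J_m$ independently from $\pi$, and let $U=(J_1\cup\dots\cup J_m)^+$. Let $\lambda_\varnothing$ be the law of $U$, and let $\lambda_J$ be the law of $(J\cup J_2\cup\dots\cup J_m)^+$.

Then $Ea_U=a$ and, by symmetry, $E(a_U\mid J_i)=\bar a_{J_i}$. The vectors $\bar a_{J_i}-a$ are independent and centered. The remainder $a_U-a-\sum_i(\bar a_{J_i}-a)$ has conditional mean zero given each $J_i$. Orthogonality gives
$$\|a\|^2+mE\|\bar a_{J_1}-a\|^2\le E\|a_U\|^2.$$
Adding $E\bar c_{J_1}=Ec_U$ shows that the $\pi$-average is at most $\varrho$. ∎

**Proof of Lemma 2.** Taking $j=j_0$ gives the upper bound. For every $j$, we have $\max_lt_{jl}\ge t_{jj_0}=t_{j_0j}\ge\min_lt_{j_0l}$, which gives the lower bound. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 1

(i) Let $N=|\mathcal S_k|$ and $y=2k\log M+\log(4/\gamma)$. Apply Hoeffding's inequality in the sample of size $n'$. Except with probability $2(N^2+N)e^{-y}\le\gamma$, two things hold. Every empirical mean of an $f_S$ is within $K(2y/n')^{1/2}$ of its expectation, and every empirical mean of a product $f_Sf_{S'}$ is within $K^2(2y/n')^{1/2}$ of its expectation.

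On this event all empirical covariances are accurate to within $\kappa$. Hence
$$|\operatorname{var}'(g)-\operatorname{var}_0(g)|\le\kappa\Big(\sum_S|w_S|\Big)^2\qquad\text{for all }g=\sum_Sw_Sf_S.\tag{5}$$
In particular, $|\widehat\sigma^2-\operatorname{var}_0(f)|\le\kappa$.

Apply Lemma 1 with $b=2$, $a_S=f_S$, $c_S=0$, and the empirical covariance as semi-inner product. Each $S\in\mathcal S_{2m}$ is contained in $S\cup\{j_0\}\in\mathcal S_k$. By A2 and (5), $\varrho\le V+\kappa$. The value of (1) is therefore at most $V+\kappa$.

Now condition on the sample of size $n'$, and put $g_l=\bar f_{\{j_0,l\}}-f$. Then $|g_l-P_0g_l|\le4K$, and $\operatorname{var}_0(g_l)\le\widehat\delta^{\,2}+4\kappa$ by (5). By Bernstein's inequality and a union bound, except with probability $2Me^{-u}=\gamma$,
$$\max_l|(P_n-P_0)g_l|\le\{2u(\widehat\delta^{\,2}+4\kappa)/n\}^{1/2}+3Ku/n.$$
Moreover,
$$P_n\bar f_{\{j_0,l\}}-\psi_0-(P_n-P_0)f=(P_0\bar f_{\{j_0,l\}}-\psi_0)+(P_n-P_0)g_l.$$
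The first term on the right has absolute value at most $r$, by A1. Lemma 2 completes the proof of (i).

(ii) Fix $\gamma$. Then $u=O(\log M)$, and A5 gives $\kappa u\to0$ and $u(V+\kappa)/m\to0$. Since $K^2\ge c$ and $n'\le n$, it also gives $Ku/\sqrt n\to0$. As $\gamma$ is arbitrary, part (i) yields the linear expansion and the bound $\widehat\sigma^2\le V+o_p(1)$.

By A4 applied to $\bar f_{\{j_0\}}$, on the event (5),
$$\operatorname{var}_0(f)^{1/2}\ge\sqrt c-(\widehat\delta^{\,2}+4\kappa)^{1/2}.$$
Hence $\operatorname{var}_0(f)\ge c/2$ with probability tending to one, and $\widehat\sigma^2/\operatorname{var}_0(f)\to1$ in probability. Conditionally on such an $f$, the Berry–Esseen bound for $(P_n-P_0)f$ is $O(K/\sqrt n)=o(1)$. Slutsky's lemma finishes the proof. ∎

### C.2 Proof of Corollary 1

Here $\lesssim$ hides fixed powers of $\log n$. By Hoeffding's inequality, with probability tending to one, all entries of the training averages of $xx^\top$, $xY$, and $x(1,W)-x(0,W)$ have error $\lesssim n^{-3/8}$. We work on this event.

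Each $x_S$ has dimension at most $ks\lesssim1$. By B1, the eigenvalues of every $\widehat\Sigma_S$ are at least $c/2$ for large $n$. Let $\Sigma_S,\beta_S,\rho_S$ be the population versions of the fitted quantities. Uniformly in $S$,
$$\|\beta_S\|+\|\rho_S\|\lesssim1,\qquad\|\widehat\beta_S-\beta_S\|+\|\widehat\rho_S-\rho_S\|\lesssim n^{-3/8}.$$
Thus A3 holds with $K\lesssim1$.

If $S\ni j_0$, then $\mu_0=x_S^\top\beta_S$, $\alpha_S=x_S^\top\rho_S$, and $\psi_0=\rho_S^\top\Sigma_S\beta_S$. Consequently,
$$|P_0f_S-\psi_0|=|(\widehat\rho_S-\rho_S)^\top\Sigma_S(\widehat\beta_S-\beta_S)|\lesssim n^{-3/4},\qquad\|f_S-\psi_0-D_S\|_\infty\lesssim n^{-3/8}.$$
This gives A1 with $r\lesssim n^{-3/4}$, and A2 with $V=V_k+o(1)$.

A convex combination of these $D_S$ has the form $\tau_0-\psi_0+\alpha(Y-\mu_0)$. Since $a$ is a feature of every model, $E_0(\alpha A)=1$, and so $E_0\alpha^2\ge1$. The combination has variance at least $c$ by B1. This gives A4 with constant $c/2$ for large $n$, and shows that $V_k\ge c$. Condition A5 now follows from B2.

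Theorem 1(ii) applies along every sequence of training samples in the stated events. Its conclusions therefore hold unconditionally. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 2

The objectives defining $R(S)$ and (4) are lower semicontinuous and coercive, so their minima are attained. For each $S\in\mathcal S_k$, take an affine estimator attaining $R(S)$, with weights $a_S$ and maximal squared bias $c_S$. Apply Lemma 1 with $b=2$, and average the intercepts with the same $\lambda_J$. By Jensen's inequality, the averaged estimator has squared bias at most $\bar c_J$ on $F_J$. The value of (4) is therefore at most $R_k$.

Now take the solution of (4), and let $(\theta,\psi)\in F_{j_0}$. For $J=\{j_0,l\}$, write $(\bar a_J-a)^\top\xi=\|\bar a_J-a\|Z_l$, where $Z_l$ is standard normal or zero. Then
$$T_J-\psi-a^\top\xi=(\ell_J+\bar a_J^\top\theta-\psi)+\|\bar a_J-a\|Z_l.$$
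The Cauchy–Schwarz inequality and Lemma 2 give
$$(T-\psi-a^\top\xi)^2\le(R_k-\|a\|^2)\big(1+\max_lZ_l^2/m\big).$$
Also,
$$E\max_lZ_l^2\le\int_0^\infty\min(1,2Me^{-y/2})\,dy=2\log(2eM).$$
The root mean squared error is thus at most
$$\|a\|+(R_k-\|a\|^2)^{1/2}\{1+2\log(2eM)/m\}^{1/2}.$$
Another application of Cauchy–Schwarz proves the first claim.

For $k=2\lceil\log(2eM)\rceil$, this gives $R^*\le4R_k$. Squared bias is convex, so $R(S)$ is also the minimax affine risk over $\operatorname{conv}F_S$. For a linear functional on a compact convex set in Gaussian noise, the minimax affine mean squared error is at most $5/4$ times the minimax mean squared error (Donoho, 1994). The second claim follows. ∎

### D.2 Estimating a target that is small on small unions

In this subsection, $H_1,\dots,H_M$ are subspaces, and $\theta(g)$ is the first component of $g$. Fix an integer $\nu\ge1$ and put $b=\nu^2+\nu$. Let $\varphi:\mathbb R^n\times\mathbb R^d\to\mathbb R^d$ be linear. Suppose that for each $J\in\mathcal S_b$ there is a matrix $C_J$ such that
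$$\varphi(g)=C_J\theta(g)\ \text{ for all }g\in H_J,\qquad\|C_J\|\le\delta.\tag{6}$$
Put
$$\eta^2=(1+1/\nu)\,\delta^2/\nu^2=(1+1/\nu)^2\delta^2/b.$$

**Lemma 3.** *Let $G$ be a finitely supported random element of $\bigcup_jH_j$, and let $U=\theta(G)$. Then*
$$E\|\varphi(G)-E\varphi(G)\|^2\le\delta\,\|\operatorname{Cov}\{\varphi(G),U\}\|+\eta^2E\|U-EU\|^2.$$

*Proof.* Write $X=\varphi(G)-E\varphi(G)$, $x=E\|X\|^2$, $C=\operatorname{Cov}\{\varphi(G),U\}$, and $D=E\|U-EU\|^2$.

The average of $\nu$ independent copies of $U$ has total variance $D/\nu$. Hence there is a fixed average $g_0$ of $\nu$ support points of $G$ such that $\Delta=U-\theta(g_0)$ satisfies
$$D':=E\|\Delta\|^2\le(1+1/\nu)D.$$
Since $X$ is centered, $x=E\langle X,\varphi(G-g_0)\rangle$ and $C=E(X\Delta^\top)$. By (6), $\varphi(G-g_0)=0$ whenever $\Delta=0$. We may therefore assume that $D'>0$.

Draw $G_1,\dots,G_{\nu^2}$ independently from the law of $G$ tilted by the density $\|\Delta\|^2/D'$. Let $X_i$ and $\Delta_i$ be the corresponding values of $X$ and $\Delta$, and put
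$$w_i=D'/\|\Delta_i\|^2,\qquad\widehat C=\nu^{-2}\sum_iw_iX_i\Delta_i^\top.$$
Then $E\widehat C=C$ and $E\|\widehat C\|^2\le\|C\|^2+D'x/\nu^2$.

All the vectors $G_i-g_0$ lie in one space $H_J$, for a random $J$ with $|J|\le b$. By (6),
$$\nu^{-2}\sum_iw_i\langle X_i,\varphi(G_i-g_0)\rangle=\langle C_J,\widehat C\rangle\le\delta\|\widehat C\|.$$
The left side has expectation $x$. It follows that $x^2\le\delta^2\|C\|^2+\eta^2Dx$, which implies $x\le\delta\|C\|+\eta^2D$. ∎

The next result allows the observation to be degraded on a subspace. This will free up independent data for the linear part of the target.

**Proposition 1.** *Assume (6). Let $0<\varepsilon<1/4$, let $\Pi$ be an orthogonal projection of rank $d_0\ge0$ on $\mathbb R^n$, and put $\Gamma=I-(1-\sqrt\varepsilon)\Pi$. Given an observation from $N(\Gamma\theta(g),I)$, the minimax mean squared error for $\varphi(g)$ over $\bigcup_jH_j$ is at most*
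$$Q=\frac1{1-2\varepsilon}\Big(2\eta^2\log M+\frac{3\delta^2+d_0\eta^2}{\varepsilon^2}\Big).$$

*Proof.* **Reduction to finite priors.** It suffices to bound the Bayes risk by $Q$ for every finitely supported prior. To see this, fix $Q'>Q$. The minimax theorem for finite parameter sets then gives, for each finite subset of $\bigcup_jH_j$, an estimator with risk at most $Q'$ on that subset.

For each $g$, the estimators in $L^2(N(0,I);\mathbb R^d)$ with risk at most $Q'$ at $g$ form a convex set. This set is closed by Fatou's lemma, and hence weakly closed. For $g=0$ it is bounded, and hence weakly compact. The sets have the finite intersection property, so they have a common element.

**Gradual observation.** Let $G$ have a finitely supported prior, and let $j_*$ be an index, determined by $G$, with $G\in H_{j_*}$. Abbreviate $\theta=\theta(G)$ and $\varphi=\varphi(G)$. Let $Y_t=t\Gamma\theta+B_t$, where $B$ is an independent standard Brownian motion, and let $\mathcal F_t$ be the filtration of $Y$. Define
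$$\widehat G_t=E(G\mid\mathcal F_t),\qquad\bar G_t=E(G\mid\mathcal F_t,j_*)\in H_{j_*},$$
and
$$v(t)=E\|\varphi(G-\widehat G_t)\|^2,\qquad w(t)=E\|\varphi(G-\bar G_t)\|^2,\qquad\iota(t)=E\|\Gamma\theta(\bar G_t-\widehat G_t)\|^2.$$
Since $Y_1$ is sufficient, the Bayes risk is $v(1)$.

The posterior mass $p_t(g)$ is proportional to the prior mass times $\exp\{\langle\Gamma\theta(g),Y_t\rangle-t\|\Gamma\theta(g)\|^2/2\}$. Itô's formula gives
$$dp_t(g)=p_t(g)\,\langle\Gamma\theta(g-\widehat G_t),d\widetilde B_t\rangle,$$
where $\widetilde B$ is the innovation Brownian motion. The same holds conditionally on $j_*$. By the Itô isometry, $v$ and $w$ are absolutely continuous, with
$$-v'(t)=E\|\operatorname{Cov}(\varphi,\Gamma\theta\mid\mathcal F_t)\|^2,\qquad-w'(t)=E\|\operatorname{Cov}(\varphi,\Gamma\theta\mid\mathcal F_t,j_*)\|^2.\tag{7}$$

Summing the equation for $p_t$ over the support points with a given index gives the equation for the posterior of $j_*$. By Itô's formula, the expected entropy of that posterior has derivative $-\iota(t)/2$. This entropy lies between $0$ and $\log M$, so
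$$\int_0^1\iota(t)\,dt\le2\log M.\tag{8}$$

Given $j_*$, the estimator $C_{\{j_*\}}\Gamma^{-1}Y_t/t$ is unbiased for $\varphi$. Likewise, $\Pi Y_t/(t\sqrt\varepsilon)$ is unbiased for $\Pi\theta$. Comparing with these estimators gives
$$w(t)\le\frac{\delta^2}{\varepsilon t},\qquad E\|\Pi\theta(\bar G_t-\widehat G_t)\|^2\le E\|\Pi\theta(G-\widehat G_t)\|^2\le\frac{d_0}{\varepsilon t}.\tag{9}$$

**A differential inequality.** Apply Lemma 3 to the conditional law of $\bar G_t$ given $\mathcal F_t$, and take expectations. The left side becomes $v(t)-w(t)$. By the law of total covariance, the covariance in the lemma equals
$$\operatorname{Cov}(\varphi,\theta\mid\mathcal F_t)-E\{\operatorname{Cov}(\varphi,\theta\mid\mathcal F_t,j_*)\mid\mathcal F_t\}.$$
By (7), its expected norm is at most $\varepsilon^{-1/2}(\sqrt{-v'}+\sqrt{-w'})$. For the last term of the lemma, use $\|z\|^2\le\|\Gamma z\|^2+\|\Pi z\|^2$ and (9).

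With $\omega=\delta/\sqrt\varepsilon$, we obtain
$$v\le\omega\sqrt{-v'}+\chi,\qquad\text{where}\quad\chi=w+\omega\sqrt{-w'}+\eta^2\iota+\frac{d_0\eta^2}{\varepsilon t}.\tag{10}$$
By Cauchy–Schwarz, $\int_\varepsilon^1\sqrt{-w'}\,dt\le w(\varepsilon)^{1/2}$. Together with (8) and (9), this gives
$$\int_\varepsilon^1\chi\,dt\le2\eta^2\log M+(2\delta^2+d_0\eta^2)/\varepsilon^2.$$

If $v(1)=0$, there is nothing to prove. Otherwise, divide (10) by $v(t)\ge v(1)$ to get
$$1\le\omega\sqrt{(1/v)'}+\chi/v(1).$$
Integrate over $[\varepsilon,1]$, using $\int_\varepsilon^1\sqrt{(1/v)'}\,dt\le v(1)^{-1/2}$, and multiply by $v(1)$. The result is
$$(1-\varepsilon)v(1)\le\omega\sqrt{v(1)}+\int_\varepsilon^1\chi\,dt\le\varepsilon v(1)+\frac{\delta^2}{4\varepsilon^2}+\int_\varepsilon^1\chi\,dt.$$
Hence $v(1)\le Q$. ∎

### D.3 Proof of Theorem 3

Fix $\nu$ and $\varepsilon$. Let $b=\nu^2+\nu$, $k\ge b$, and $m=\lfloor k/b\rfloor$. A bounded affine function on a subspace is constant. So for each $S\in\mathcal S_k$ there is a matrix $L_S$ with $\psi=L_S\theta$ on $H_S$ and $\|L_S\|^2\le R_k$.

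Apply Lemma 1 to these matrices, with $c_S=0$. It gives matrices $L$ and $\bar L_J$, for $J\in\mathcal S_b$, such that $\psi=\bar L_J\theta$ on $H_J$ and
$$\|L\|^2+m\delta^2\le R_k,\qquad\text{where }\delta=\max_J\|\bar L_J-L\|.\tag{11}$$
The residual $\varphi(\theta,\psi)=\psi-L\theta$ satisfies (6) with $C_J=\bar L_J-L$. The bound in Proposition 1 equals $m\delta^2\Lambda(d_0)$, where
$$\Lambda(d_0)=\frac1{1-2\varepsilon}\Big\{\frac{(1+1/\nu)^2(2\log M+d_0/\varepsilon^2)}{mb}+\frac3{m\varepsilon^2}\Big\}.$$

*Part (ii).* Take $\Pi=0$, and add an estimator of $\varphi$ to $LY$. The triangle inequality, Cauchy–Schwarz, and (11) give
$$R^*\le\big[\|L\|+\{m\delta^2\Lambda(0)\}^{1/2}\big]^2\le R_k\{1+\Lambda(0)\}.$$

*Part (i).* Let $\Pi$ project onto the row space of $L$, so that $d_0\le d$ and $L=L\Pi$. Draw $Z\sim N(0,\Pi)$ independently of $Y$, and set
$$Y'=\Gamma\Big(Y+\sqrt{\tfrac{1-\varepsilon}\varepsilon}\,Z\Big),\qquad Y''=\Pi Y-\sqrt{\tfrac\varepsilon{1-\varepsilon}}\,Z.$$
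These vectors are jointly Gaussian and uncorrelated, hence independent. Their laws are $N(\Gamma\theta,I)$ and $N(\Pi\theta,\Pi/(1-\varepsilon))$.

Estimate $\varphi$ from $Y'$ and add $LY''$, which is unbiased for $L\theta$. By independence, the two mean squared errors add. Averaging over $Z$ removes the randomization without increasing the risk. By (11),
$$R^*\le\frac{\|L\|^2}{1-\varepsilon}+m\delta^2\Lambda(d)\le R_k\max\Big\{\frac1{1-\varepsilon},\ \Lambda(d)\Big\}.$$

Finally, choose $\varepsilon$ small and $\nu$ large so that $(1+1/\nu)^2/(1-2\varepsilon)<1+\epsilon/2$. Since $mb\ge k-b$, there is a $k_0$, depending only on $\epsilon$, such that
$$\Lambda(d_0)\le\Big(1+\frac\epsilon2\Big)\frac{2\log M}k+\frac\epsilon2\qquad\text{whenever }k\ge k_0\max(1,d_0).$$
Both parts follow. ∎

### D.4 Proof of Theorem 4

Fix $\varepsilon\in(0,1)$ and put $h^2=2(1-\varepsilon)\log M$. Let $Q_\pm$ be the law of $Y$ when a uniformly chosen coordinate of $\theta$ equals $\pm h$, so that $\psi=\pm h$. Its density with respect to $N(0,I)$ is
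$$\mathcal L_\pm=M^{-1}\sum_j\exp(\pm hY_j-h^2/2).$$

For independent centered variables and $1\le q\le2$, we have $E|\sum_jX_j|^q\le2\sum_jE|X_j|^q$ (von Bahr and Esseen, 1965). Take $q=1+\varepsilon$, and use $|x-1|^q\le x^q+1$ for $x\ge0$. Under $N(0,I)$,
$$E|\mathcal L_\pm-1|^q\le4M^{1-q}e^{q(q-1)h^2/2}=4M^{-\varepsilon^3}\to0.$$
Hence the total variation distance $\mathrm{TV}(Q_+,Q_-)$ tends to zero.

(i) Since $(T-h)^2+(T+h)^2\ge2h^2$, every estimator has average risk at least $h^2\{1-\mathrm{TV}(Q_+,Q_-)\}$ under the two priors. Let $M\to\infty$ and then $\varepsilon\to0$.

(ii) Uniform convergence gives $Q_\pm(T\le0)=\Phi(\mp h/\sqrt{v_M})+o(1)$, where $\Phi$ is the standard normal distribution function. These two probabilities differ by $o(1)$, so $h^2/v_M\to0$.

For the final assertion, the upper bound is Theorem 3(i). If $2\log M\le k$, take all models equal to one line, for which $R^*=R_k$. If $2\log M>k$, then $M>e^{k/2}\to\infty$, and part (i) gives $R^*/R_k\ge\{1-o(1)\}\,2\log M/k$. ∎
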